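\documentclass[a4paper,10pt]{llncs}
\usepackage[utf8]{inputenc}
\usepackage[english]{babel}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\cost}{\mathrm{cost}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\bt}{\mathbf{t}}

\title{Approximability of $k$-{\sc Sink Location}\\ parameterized by the number of sources}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}

\maketitle

\begin{abstract}
An undirected dynamic network is a graph whose edges have capacities and transit times, together with a set $S$ of sources that hold supplies. The $k$-{\sc Sink Location} problem asks for $k$ sinks, at vertices or along edges, to which a splittable flow can bring all the supply as early as possible. Belmonte, Higashikawa, Katoh and Okamoto gave an FPTAS for fixed $k$ and proved $W[2]$-hardness in $k$. Their reduction needs many sources, and we ask how well the problem can be approximated in FPT time when the parameter is $|S|$. In continuous time, we give a deterministic FPT algorithm with ratio $3/2+\varepsilon$ for every $\varepsilon>0$. Its dependence on $|S|$ and $\varepsilon$ is of Ramsey type. We also show that, unless $\mathrm{FPT}=W[1]$, no constant ratio below $3\eu/(3\eu-2)>1.324$ is possible, even with unit capacities. In discrete time with integral sink positions, we show that the best FPT ratio is exactly $2$, again unless $\mathrm{FPT}=W[1]$.
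\end{abstract}

\section{Introduction}

The time needed to evacuate a region depends on how far people must travel and on how many of them can use a road at once. Flows in dynamic networks~\cite{FF58} capture both effects, and the $k$-{\sc Sink Location} problem asks where $k$ shelters should be placed in such a network. Belmonte, Higashikawa, Katoh and Okamoto~\cite{BHKO15} studied it on arbitrary undirected graphs. They sample $O(|V|+|E|/\varepsilon)$ positions and try every $k$ of them, which is an FPTAS for fixed $k$, and they justify the exponent by a reduction from {\sc Hitting Set}. That reduction creates one source for each set, and {\sc Hitting Set} is easy when there are few sets. It therefore says nothing about a large road network in which the evacuees start from a few places, such as stadiums or stations. We ask how well the problem can be approximated when the parameter is the number $|S|$ of sources. Instances with $k\geq|S|$ are trivial, so this parameter is more generous than $k$, and one may hope for an approximation scheme. We show that such a scheme is unlikely to exist, but that few sources do allow a ratio which is out of reach with the parameter $k$.

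{\em Related work.} When the sinks are given, an optimal evacuation can be computed in polynomial time~\cite{HT00,FT98}. Exact algorithms for placing the sinks are known for paths and cycles~\cite{BGHKK17,BBHKKT21} and, with confluent flows, for trees~\cite{MUMF06,CG18}. Higashikawa, Nishii, Teruyama and Tokuni~\cite{HNTT23} solved the case of one sink in a grid with uniform capacities and transit times. On general graphs, confluent evacuation is hard to approximate even for one given sink~\cite{GKQ17}. Our flows may split, as in~\cite{BHKO15}, which is the closest earlier work. We know of no published study of the problem with parameter $|S|$. A model for our question is the theorem of Cohen-Addad et al.~\cite{CGKLL19} that, under Gap-ETH, the best FPT ratio for $k$-median is $1+2/\eu$. Their algorithm maximizes one submodular function, whereas we must make $2^{|S|}-1$ such functions large simultaneously. The method of Chekuri, Vondr\'ak and Zenklusen~\cite{CVZ10} for several submodular objectives has an exponent that grows with their number.

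{\em Some definitions.} An instance consists of an undirected graph $G=(V,E)$, positive integer capacities $c$ and transit times $\tau$ on its edges, a set $S\subseteq V$ of sources with positive integer supplies $\sigma$, and an integer $k\geq1$. Numbers are written in binary, and $n$ is the size of the instance. As in~\cite{BHKO15}, a {\em position} is a vertex, or a point of an edge at integer distance from its ends. For a set $X$ of positions, called {\em sinks}, subdivide $G$ at $X$ and replace each edge by two opposite arcs. Flow may enter an arc at any rate up to its capacity, and leaves it after its transit time. The {\em evacuation time} $\theta(X)$ is the earliest time by which all supply can have reached $X$. The task is to minimize $\theta(X)$ subject to $|X|\leq k$, and $\OPT$ denotes the minimum. This is the {\em continuous-time} model. In the {\em discrete-time} model of~\cite{HT00}, an amount of flow up to the capacity may enter an arc at each of the times $0,1,2,\ldots$, and the time of the last arrival is minimized. We write $a^+=\max\{a,0\}$, $\sigma(A)=\sum_{s\in A}\sigma(s)$, and $\tau(P)$ for the length of a path $P$.

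{\em Our contribution.} An algorithm is FPT in $|S|$ if it runs in time $g(|S|)\cdot n^{O(1)}$ for a computable function $g$. Our main result is the following.

\begin{theorem}\label{thm:alg}
In continuous time, $k$-{\sc Sink Location} on undirected networks has a deterministic $(3/2+\varepsilon)$-approximation algorithm that runs in time $g(|S|,\varepsilon)\cdot n^{O(1)}$, where $g$ is computable.
\end{theorem}

The parameter cannot be replaced by $k$ unless $\mathrm{FPT}=W[2]$. Indeed, give every edge in the reduction of~\cite{BHKO15} a large transit time $L$. A hitting set then yields evacuation time $L+1$, and if there is none, some source is at distance at least $2L$ from all the sinks. So every constant ratio below $2$ is $W[2]$-hard in $k$. Our second result shows that a constant loss is unavoidable with few sources as well.

\begin{theorem}\label{thm:hard}
Let $\lambda<3\eu/(3\eu-2)$. Unless $\mathrm{FPT}=W[1]$, continuous-time $k$-{\sc Sink Location} on undirected networks has no $\lambda$-approximation algorithm that is FPT in $|S|$, even if all capacities are $1$ and the transit times are bounded in terms of $\lambda$.
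\end{theorem}

We do not close the gap between these two constants. In discrete time, rounding raises the lower bound, and Theorem~\ref{thm:alg} allows us to match it.

\begin{theorem}\label{thm:disc}
In discrete time, $k$-{\sc Sink Location} on undirected networks has a $2$-approximation algorithm that is FPT in $|S|$. Unless $\mathrm{FPT}=W[1]$, no such algorithm has a smaller ratio.
\end{theorem}

\section{Parameterized approximation algorithm}

This section contains the proof of Theorem~\ref{thm:alg}. We assume that $k<|S|$ and that $\OPT$ is finite, that is, at most $k$ components of $G$ contain sources. We begin by expressing evacuation times through static flows.

For $A\subseteq S$, a {\em flow} $f$ from $A$ to $X$ assigns a value $f(P)\geq0$ to every path from $A$ to $X$, so that the paths through each edge of the subdivided graph have total value at most its capacity. Let $|f|=\sum_Pf(P)$ and, for $T>0$,
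\[ o_A^T(X)=\max_f\sum_P f(P)\,(T-\tau(P)). \]
This is the largest amount that can travel from $A$ to $X$ by time $T$ if supplies are unlimited~\cite{FF58}. It is infinite when $A$ meets $X$. We use the following feasibility criterion, which is due to Klinz.

\begin{theorem}[see \cite{HT00,FT98}]\label{thm:crit}
We have $\theta(X)\leq T$ if and only if $o_A^T(X)\geq\sigma(A)$ for all $A\subseteq S$. In discrete time, evacuation can be completed by an integer time $m$ if and only if $\theta(X)\leq m+1$.
\end{theorem}

The first lemma restricts the sinks to polynomially many positions, by a variant of the sampling in~\cite{BHKO15}. It also bounds the flow rates that we need to consider.

\begin{lemma}\label{lem:sites}
Given $T\geq\OPT$ and $0<\eta\leq1/2$, one can compute a set ${\cal X}$ of $O(|V|+|E|/\eta)$ positions that has a subset $X_0$ of size at most $k$ with the following property. For every nonempty $A\subseteq S$ there is a flow $f$ from $A$ to $X_0$ with
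\[ |f|\leq\frac{\sigma(A)}{\eta T}\qquad\mbox{and}\qquad\sum_Pf(P)\bigl((1+2\eta)T-\tau(P)\bigr)\geq\sigma(A). \]
\end{lemma}

\begin{proof}
Let $h=\max\{1,\lfloor\eta T\rfloor\}$. Let ${\cal X}$ consist of $V$ and of the positions whose distance along their edge from one of its ends is a multiple of $h$ and at most $T$.

Take an optimal set $X$. If an edge has two or more sinks in its interior, replace them by its ends. Delete every interior sink that is farther than $T$ from both ends of its edge. We still have $\theta(X)\leq T$. So for each $A$ there is a flow $f$ with $\sum_Pf(P)(T-\tau(P))\geq\sigma(A)$, whose paths have length at most $T$ and stop at the first sink they meet. If $|f|>\sigma(A)/(\eta T)$, scale $f$ down to this value. In either case, $\sum_Pf(P)((1+\eta)T-\tau(P))\geq\sigma(A)$.

Obtain $X_0$ by moving each interior sink towards the nearer end of its edge until it lies in ${\cal X}$. It moves by at most $h-1\leq\eta T$. Shorten the paths that arrive from that end and prolong those that arrive from the other end, removing any cycle so created. This respects the capacities and lengthens no path by more than $\eta T$.
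\qed
\end{proof}

Fix $T$ and $\eta$, subdivide $G$ at ${\cal X}$, and call the elements of ${\cal X}$ {\em sites}. Put
\[ H=\tfrac32(1+2\eta),\qquad \rho=1/\eta,\qquad K=\rho H. \]
Whenever we work with a nonempty set $A\subseteq S$, we divide the transit times by $T$ and multiply the capacities by $T/\sigma(A)$. A {\em token} at a site is a new leaf, joined to that site by an edge of transit time $0$ and rescaled capacity $\rho$. Several tokens may share a site.

Place tokens $X^*=\{x_1,\ldots,x_k\}$ on the sites of $X_0$, at least one on each. They are used only in the analysis. The flow of Lemma~\ref{lem:sites} extends to a flow $f=f_1+\cdots+f_k$, where $f_i$ goes from $A$ to $x_i$, such that
\begin{equation}\label{eq:opt}
|f|\leq\rho\qquad\mbox{and}\qquad\sum_Pf(P)\bigl(\tfrac23H-\tau(P)\bigr)\geq1.
\end{equation}

A {\em potential} is a map $\pi$ from the vertices and tokens to $[0,H]$ that vanishes on $A$. Its cost is the following sum over all edges:
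\[ \cost(\pi)=\sum_{uv}c(uv)\,\bigl(|\pi(u)-\pi(v)|-\tau(uv)\bigr)^+. \]
A {\em specification} ${\cal C}$ prescribes nonempty closed subintervals of $[0,H]$ for the values of some tokens. Let $\val_A({\cal C})$ be the least cost of a potential that satisfies ${\cal C}$. It can be computed by linear programming. An unspecified token has no effect, since it can take the value of its site. We write ``${\cal C},z\geq a$'' for ${\cal C}$ together with the interval $[a,H]$ for a further token $z$. Pointwise maximum and minimum are denoted by $\vee$ and $\wedge$.

\begin{lemma}\label{lem:pot}
The following hold for every nonempty $A\subseteq S$.
\begin{enumerate}
\item[(a)] $\cost(\pi\vee\psi)+\cost(\pi\wedge\psi)\leq\cost(\pi)+\cost(\psi)$ for all potentials $\pi,\psi$.
\item[(b)] Changing the value of one token changes the cost by at most $K$.
\item[(c)] $\cost(\pi)\geq\sum_i\sum_Pf_i(P)\,(\pi(x_i)-\tau(P))^+$ for every potential $\pi$.
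\item[(d)] If $X$ is the set of sites of a set $Y$ of tokens, then some potential that equals $H$ on $Y$ has cost at most $o_A^{HT}(X)/\sigma(A)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) holds edge by edge, because each term is a convex function of $\pi(u)-\pi(v)$. Part (b) is immediate. For (c), the quantities $(|\pi(u)-\pi(v)|-\tau(uv))^+$ along a path $P$ from $A$ to $x_i$ sum to at least $(\pi(x_i)-\tau(P))^+$. Multiply by $f_i(P)$, sum, and use the capacity constraints.

For (d), we may assume $A\cap X=\emptyset$. By linear programming duality in the rescaled network, there are numbers $\gamma(uv)\geq0$ with $\sum_{uv}c(uv)\gamma(uv)=o_A^{HT}(X)/\sigma(A)$ such that every path from $A$ to $X$ has $(\tau+\gamma)$-length at least $H$. Take the $(\tau+\gamma)$-distance from $A$, truncated at $H$, and give each token the value of its site.
\qed
\end{proof}

We can now describe the search. Informally, it repeatedly creates tokens that cannot be told apart from $x_1,\ldots,x_k$ by means of the tokens created so far. Fix $\delta>0$, depending only on $k$ and $\eta$, such that $H/\delta$ is an integer and
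\begin{equation}\label{eq:delta}
(7k+2\rho)\,\delta<\eta.
\end{equation}
Let $\Gamma=\{0,\delta,2\delta,\ldots,H\}$. The search has $N$ rounds, and round $t$ creates a {\em row} of tokens $y_1^t,\ldots,y_k^t$. We call $i$ the {\em class} of $y_i^t$. In round $t$, the {\em type} of a site is the list of the integers
\[ \bigl\lfloor(\val_A({\cal C},z\geq a)-\val_A({\cal C}))/\delta\bigr\rfloor. \]
Here $z$ is a new token at that site, $A$ ranges over the nonempty subsets of $S$, $a$ ranges over $\Gamma$, and ${\cal C}$ ranges over the specifications of tokens of earlier rows whose intervals have endpoints in $\Gamma$. By Lemma~\ref{lem:pot}(b), these integers lie in $[0,K/\delta]$. Hence the number of types is bounded in terms of $|S|$, $\eta$ and $t$. We choose one site of each type that occurs, and branch over all ways of placing $y_1^t,\ldots,y_k^t$ on chosen sites.

In one branch, the site of $y_i^t$ has the type of the site of $x_i$, for all $i$ and $t$. In that branch,
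\begin{equation}\label{eq:mimic}
\val_A({\cal C},x_i\geq a)\leq\val_A({\cal C},y_i^t\geq a)+\delta
\end{equation}
for all $i$ and $t$, and all $A$, $a$ and ${\cal C}$ considered in round $t$. For an increasing tuple $\bt=(t_1,\ldots,t_k)$ of rows, let $Y(\bt)=\{y_1^{t_1},\ldots,y_k^{t_k}\}$.

\begin{lemma}\label{lem:main}
There is a number $N$, computable from $|S|$, $k$ and $\eta$, with the following property. If $N$ rows satisfy \eqref{eq:mimic}, then there is an increasing tuple $\bt$ such that, for every nonempty $A\subseteq S$, every potential that equals $H$ on $Y(\bt)$ has cost at least $1-\eta$.
\end{lemma}

The exchange argument of Fisher, Nemhauser and Wolsey~\cite{FNW78} shows that $Y(\bt)$ receives about half as much as $X^*$, which leads to ratio $2$. The gain comes from the tokens that are not chosen. If they sit at a potential $\alpha$, then a path of $f$ of length $\ell$ accounts for $(\alpha-\ell)^+$ units of cost between $A$ and these tokens. Because the network is undirected, it accounts for another $(H-\alpha-2\ell)^+$ units between them and $Y(\bt)$. The two terms add up to at least $(H-3\ell)^+$, whatever $\alpha$ is. The second term acts like a curvature bound in the sense of~\cite{CC84}. We obtain it by packing disjoint balls, as in the duality theory of undirected multiflows~\cite{Kar94}. To make $\alpha$ well defined we use Ramsey's theorem, in the way it is used to extract indiscernible sequences.

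\begin{proof}
Suppose not. For every increasing $\bt$, fix a set $A(\bt)$ and a potential $\pi_\bt$ for it that equals $H$ on $Y(\bt)$ and has cost less than $1-\eta$. Let $r=\lceil3k/\eta\rceil$.

By Ramsey's theorem~\cite{Ram30}, if the $j$-subsets of a large enough set are coloured with a given number of colours, then there is a subset of any prescribed size whose $j$-subsets all have the same colour. We apply it a bounded number of times, with $j\leq k+1$ and a number of colours bounded in terms of $|S|$ and $\eta$, and we need $kr^2+2k+2$ rows at the end. This determines $N$.

\smallskip
{\em Step 1: the levels of the tokens that are not chosen.}
Colouring $\bt$ by $A(\bt)$, we may assume that $A(\bt)$ is always the same set $A$, and we drop it from the notation. Next consider a set of $k+1$ rows. For each of its rows $u$, let $\bt$ be the other $k$ rows, and record for each $i$ an $\alpha\in\Gamma\setminus\{H\}$ with $\pi_\bt(y_i^u)\in[\alpha,\alpha+\delta]$. Colour the set by this record, and pass to a monochromatic set of rows. There are then numbers $\alpha_{ij}$ such that $\pi_\bt(y_i^u)\in[\alpha_{ij},\alpha_{ij}+\delta]$ whenever $u$ is in {\em gap} $j$ of $\bt$, meaning that $u\notin\bt$ and exactly $j$ entries of $\bt$ precede $u$. Let $\alpha_i=\max_{0\leq j\leq k}\alpha_{ij}$, attained at $j=j(i)$.

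Split the remaining rows into consecutive groups of $k$. From each group form one new row, by keeping only the token of class $i$ from its $i$th row, for each $i$. Renumber the new rows. Inequality \eqref{eq:mimic} still holds. Since no two of the kept tokens come from the same old row, every increasing $\bt$ now satisfies
\begin{align}
\pi_\bt(y_i^u)&\leq\alpha_i+\delta&&\mbox{if }y_i^u\notin Y(\bt),\label{eq:up}\\
\pi_\bt(y_i^u)&\geq\alpha_i&&\mbox{if $u$ is in gap $j(i)$ of $\bt$.}\label{eq:low}
\end{align}

{\em Step 2: a second selection.}
We refer to $\pi(y_i^u)\geq\alpha_i$ and $\pi(y_i^u)\leq\alpha_i+\delta$ as the {\em lower} and {\em upper bound} of $y_i^u$. For an interval $J$ of rows and a set $Z$ of tokens, which may meet $X^*$, define two quantities.
\begin{itemize}
\item $F_J(Z)$ is the least cost of a potential that equals $H$ on $Z$ and satisfies both bounds of every token that is in a row of $J$ and not in $Z$.
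\item $E_i(J)$ is the least cost of a potential that satisfies, in the rows of $J$, all upper bounds and the lower bounds of class $i$.
\end{itemize}
Both are nondecreasing in $J$. If $\pi$ is admissible for $F_J(Z)$ and $\psi$ for $F_J(Z')$, then $\pi\vee\psi$ is admissible for $F_J(Z\cup Z')$ and $\pi\wedge\psi$ for $F_J(Z\cap Z')$. So $F_J$ is submodular by Lemma~\ref{lem:pot}(a).

From now on, intervals avoid the first $k$ and the last $k$ rows. For each $i$ we can then choose a tuple that has $J$ in its gap $j(i)$. By \eqref{eq:up} and \eqref{eq:low}, the maximum of the $k$ corresponding potentials is admissible for $F_J(\emptyset)$. Lemma~\ref{lem:pot}(a) and (b) give
\begin{equation}\label{eq:bounded}
E_i(J)\leq F_J(\emptyset)\leq k\qquad\mbox{and}\qquad F_J(Z)\leq k+|Z|K.
\end{equation}
For $1\leq i\leq k$, consider the following two functions of increasing tuples of rows:
\begin{equation}\label{eq:functions}
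\begin{aligned}
(u_0,u_1)&\mapsto E_i([u_0,u_1)),\\
(u_0,\ldots,u_i)&\mapsto F_{[u_0,u_i)}\bigl(\{y_1^{u_1},\ldots,y_{i-1}^{u_{i-1}},x_i\}\bigr).
\end{aligned}
\end{equation}
They are bounded by \eqref{eq:bounded}, so Ramsey's theorem gives a set $Q$ of $kr^2+2k+2$ rows on which each of them varies by at most $\delta$. This time the other rows are not discarded: an interval still contains all the rows between its ends.

Let $t_0=\min Q$, $t_\infty=\max Q$, $J=[t_0,t_\infty)$ and $F=F_J$. Choose successive blocks $I_1,\ldots,I_k\subseteq Q$ of $r^2$ rows each, leaving two rows of $Q$ before $I_1$, two between consecutive blocks, and two after $I_k$. In Steps 3 and 4, $\bt$ is any tuple in $I_1\times\cdots\times I_k$, and $Y=Y(\bt)$.

\smallskip
{\em Step 3: the bounds cost almost nothing.} We claim that
\begin{equation}\label{eq:A}
F(Y)\leq1-\eta+k\delta.
\end{equation}
Start with $\pi=\pi_\bt$ and treat $i=1,\ldots,k$ in turn. Let $\psi_i$ attain $E_i(J)$. Gap $j(i)$ of $\bt$ contains an interval $J'=[u,u')$ with $u<u'$ in $Q$. Since $\pi\geq\pi_\bt$, the potential $\pi\wedge\psi_i$ is admissible for $E_i(J')$ by \eqref{eq:low}. Its cost is therefore at least $E_i(J')\geq E_i(J)-\delta$. By Lemma~\ref{lem:pot}(a), replacing $\pi$ by $\pi\vee\psi_i$ increases the cost by at most $\delta$.

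The final potential equals $H$ on $Y$ and satisfies all lower bounds in $J$. It also satisfies the upper bounds in $J$ outside $Y$, because $\pi_\bt$ and all the $\psi_i$ do. This proves \eqref{eq:A}.

\smallskip
{\em Step 4: exchange.} We claim that
\begin{equation}\label{eq:B}
F(X^*\cup Y)+F(\emptyset)\leq2F(Y)+2k\delta.
\end{equation}
Let $Y_i=\{y_1^{t_1},\ldots,y_i^{t_i}\}$ and $Y_0=\emptyset$. We have
\[ F(Y_{i-1}\cup\{x_i\})\leq F_{[t_0,t_i)}(Y_{i-1}\cup\{x_i\})+\delta\leq F_{[t_0,t_i)}(Y_i)+2\delta\leq F(Y_i)+2\delta. \]
The first inequality compares the second function in \eqref{eq:functions} at $(t_0,\ldots,t_{i-1},t_\infty)$ and at $(t_0,\ldots,t_{i-1},t_i)$. The second is \eqref{eq:mimic} with $a=H$, and the third is monotonicity in the interval. By submodularity,
\[ F(X^*\cup Y)-F(Y)\leq\sum_{i=1}^k\bigl(F(Y_{i-1}\cup\{x_i\})-F(Y_{i-1})\bigr)\leq F(Y)-F(\emptyset)+2k\delta, \]
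which is \eqref{eq:B}.

It remains to bound the left side of \eqref{eq:B} from below. Put
\begin{gather*}
U_1=\sum_Pf(P)(H-\tau(P))^+,\qquad U_2=\sum_i\sum_Pf_i(P)(\alpha_i-\tau(P))^+,\\
U_3=\sum_i\sum_Pf_i(P)(H-\alpha_i-2\tau(P))^+.
\end{gather*}

{\em Step 5: from $A$ to the tokens that are not chosen.} We claim that
\begin{equation}\label{eq:C}
F(\emptyset)\geq U_2-k\delta-k/r^2.
\end{equation}
Let ${\cal D}_t$ consist of the lower bounds in the rows $[t_0,t)$. As $t$ runs from $t_0$ to $t_\infty$, $\val({\cal D}_t)$ increases from $0$ to at most $F(\emptyset)\leq k$. Since $J$ has at least $kr^2$ rows, some $t\in J$ has $\val({\cal D}_{t+1})\leq\val({\cal D}_t)+1/r^2$. By \eqref{eq:mimic}, for each $i$ there is a potential that satisfies ${\cal D}_t$ and $x_i\geq\alpha_i$, and costs at most $\val({\cal D}_t)+1/r^2+\delta$.

Form the maximum of these $k$ potentials, one at a time. Each minimum that occurs in Lemma~\ref{lem:pot}(a) satisfies ${\cal D}_t$, so the result costs at most $\val({\cal D}_t)+k/r^2+k\delta$. By Lemma~\ref{lem:pot}(c), it costs at least $U_2$. This proves \eqref{eq:C}.

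\smallskip
{\em Step 6: from those tokens to the chosen ones.} We claim that some $\bt\in I_1\times\cdots\times I_k$ satisfies
\begin{equation}\label{eq:D}
F(X^*\cup Y(\bt))\geq(1-1/r)(U_1+U_3)-2(\rho+k)\delta.
\end{equation}
Independently for each $i$, choose a uniformly random sequence of $r$ distinct rows of $I_i$. Let $\bt^j$ consist of the $j$th terms of these sequences, and let $Z$ be the union of the disjoint sets $Y(\bt^1),\ldots,Y(\bt^r)$. By submodularity and Lemma~\ref{lem:pot}(c),
\begin{equation}\label{eq:sum}
\sum_{j=1}^rF(X^*\cup Y(\bt^j))\geq F(X^*\cup Z)+(r-1)F(X^*)\geq F(X^*\cup Z)+(r-1)U_1.
\end{equation}

Let $W=\{y_i^u:1\leq i\leq k,\ u\in I_i\}$ and $p=(r-1)/r^2$. For distinct $y,y'\in W$, the probability that $y\in Z$ and $y'\notin Z$ is at least $p$. Let $\psi_Z$ attain $F(X^*\cup Z)$, and define
\[ \gamma(uv)=\frac1{2p}\,\mathbb{E}\Bigl[\bigl(|\psi_Z(u)-\psi_Z(v)|-\tau(uv)\bigr)^+\Bigr]. \]
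Let $d$ be the distance with respect to the lengths $\tau+\gamma$. For $y\in W$ of class $i$, put $D_y=(H-\alpha_i-\delta)/2\geq0$.

Consider a path $P$ between distinct $y,y'\in W$. If $y\in Z$ and $y'\notin Z$, then $\psi_Z(y)-\psi_Z(y')\geq2D_{y'}$. If $y'\in Z$ and $y\notin Z$, then $\psi_Z(y')-\psi_Z(y)\geq2D_y$. These two events are disjoint, so
\[ \gamma(P)\geq\tfrac12(2D_{y'}-\tau(P))^++\tfrac12(2D_y-\tau(P))^+\geq D_y+D_{y'}-\tau(P). \]
Hence $d(y,y')\geq D_y+D_{y'}$. Similarly, the event $y\in Z$ shows that a path $P$ from $y$ to $A$ has $\gamma(P)\geq\frac12(H-\tau(P))^+$, so that $d(y,A)\geq H/2\geq D_y$. The functions $\varphi_y=(D_y-d(y,\cdot))^+$, for $y\in W$, are therefore potentials with pairwise disjoint supports.

Every edge $uv$ satisfies
\[ \sum_{y\in W}|\varphi_y(u)-\varphi_y(v)|\leq\tau(uv)+\gamma(uv). \]
This is clear if at most one support meets $\{u,v\}$. Otherwise the sum equals $D_y-d(y,u)+D_{y'}-d(y',v)$ for some $y\neq y'$, and this is at most $d(u,v)$. It follows that $\sum_y(|\varphi_y(u)-\varphi_y(v)|-\tau(uv))^+\leq\gamma(uv)$. Multiplying by $c(uv)$ and summing over the edges, we get
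\begin{equation}\label{eq:balls}
\sum_{y\in W}\cost(\varphi_y)\leq\frac1{2p}\,\mathbb{E}\bigl[F(X^*\cup Z)\bigr].
\end{equation}

Let $y\in W$ have class $i$, and let $a_i$ be the largest element of $\Gamma$ that is at most $D_y=\varphi_y(y)$. As $D_y$ is a multiple of $\delta/2$, we have $a_i\geq(H-\alpha_i)/2-\delta$. By \eqref{eq:mimic} with the empty specification and Lemma~\ref{lem:pot}(c),
\[ \cost(\varphi_y)\geq\val(x_i\geq a_i)-\delta\geq\frac12\sum_Pf_i(P)(H-\alpha_i-2\tau(P))^+-\delta|f_i|-\delta. \]
There are $r^2$ tokens of each class in $W$, and $pr^2=r-1$. So \eqref{eq:balls} yields
\[ \mathbb{E}\bigl[F(X^*\cup Z)\bigr]\geq(r-1)\bigl(U_3-2(\rho+k)\delta\bigr). \]
Taking expectations in \eqref{eq:sum} and dividing by $r$ shows that \eqref{eq:D} holds on average, and hence for some $\bt$.

\smallskip
{\em Step 7: the contradiction.}
The coefficient in $U_1+U_2+U_3$ of a path of length $\ell$ is at least
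\[ (H-\ell)+(H-3\ell)^+\geq(H-\ell)+\tfrac13(H-3\ell)=2\bigl(\tfrac23H-\ell\bigr). \]
So $U_1+U_2+U_3\geq2$ by \eqref{eq:opt}. For the tuple of Step~6, inequalities \eqref{eq:A}, \eqref{eq:B}, \eqref{eq:C} and \eqref{eq:D} now give
\[ 2-\frac2r-\frac k{r^2}-(3k+2\rho)\delta\ \leq\ F(X^*\cup Y)+F(\emptyset)\ \leq\ 2-2\eta+4k\delta. \]
Since $2/r+k/r^2\leq3/r\leq\eta$, this contradicts \eqref{eq:delta}.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:alg}]
Choose a rational $\eta\in(0,1/2]$ such that
\[ \frac32\cdot\frac{(1+2\eta)(1+\eta)}{1-\eta}\leq\frac32+\varepsilon. \]
We have $\OPT\geq1$, because some source is not a sink. We also have $\OPT\leq\sigma(S)+\sum_{uv\in E}\tau(uv)$, by Theorem~\ref{thm:crit} with a single path for each $A$. We try all powers $T$ of $1+\eta$, from $1$ up to the first that exceeds this bound. For each $T$ we build ${\cal X}$ and run the search for $N$ rounds. In every branch, we compute $\theta$ for the sites of every $Y(\bt)$, which takes polynomial time~\cite{HT00,FT98}. We return the best set found.

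The depth and the degree of the search tree are bounded by computable functions of $|S|$ and $\varepsilon$, and so is the number of linear programs solved for each site at each node. This gives the stated running time.

One of the values tried satisfies $\OPT\leq T\leq(1+\eta)\OPT$, and one of its branches satisfies \eqref{eq:mimic}. Let $X$ be the set of sites of the $Y(\bt)$ given by Lemma~\ref{lem:main}. By Lemma~\ref{lem:pot}(d), $o_A^{HT}(X)\geq(1-\eta)\sigma(A)$ for every $A$. The definition of $o_A$ shows that multiplying the time by a factor $\mu\geq1$ multiplies $o_A(X)$ by at least $\mu$. So Theorem~\ref{thm:crit} gives $\theta(X)\leq HT/(1-\eta)\leq(3/2+\varepsilon)\OPT$.
\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:disc}, algorithm]
Let $m$ be the discrete-time optimum. Since $k<|S|$, we have $m\geq1$. By Theorem~\ref{thm:crit}, $\OPT\leq m+1$, and it suffices to find $X$ with $\theta(X)\leq2m+1$. We run two algorithms and keep the better result. The first is that of Theorem~\ref{thm:alg} with $\varepsilon=1/6$. If $m\geq2$, it gives $\theta(X)\leq\frac53(m+1)\leq2m+1$.

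The second algorithm handles $m=1$. In this case only positions at distance at most $1$ from a source are useful. For such a position $x$ and a source $s$, let $w_s(x)=1$ if $x=s$. Otherwise let $w_s(x)=\min\{1,c_{sx}/\sigma(s)\}$, where $c_{sx}$ is the total capacity of the edges, or parts of edges, of length $1$ that join $s$ to $x$. Theorem~\ref{thm:crit} with $A=\{s\}$ and $T=2$ shows that $w_s$ sums to at least $1$ over an optimal solution.

Round the vectors $(w_s(x))_{s\in S}$ down to multiples of $1/(2k)$. For each rounded vector keep $k$ of its positions, or all of them if there are fewer, and try all sets of at most $k$ kept positions. One of these sets has $\sum_xw_s(x)\geq1/2$ for every $s$. Each source $s$ that is not a sink can then send flow directly to the sinks at rate $\sigma(s)/2$, along segments of length $1$ that no other source uses. This set has $\theta\leq3$.
\qed
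\end{proof}

\section{Hardness of approximation parameterized by $|S|$}

We now prove the lower bounds, by reductions from binary constraint satisfaction. An instance of {\sc 2-CSP} has a set of variables, an alphabet $\Sigma$, and constraints. Each constraint lists the allowed pairs of values for two variables. The instance is {\em $r$-list satisfiable} if each variable can be given a list of at most $r$ values so that every constraint allows some pair from the two lists. We use the following result of Guruswami, Ren and Sandeep.

\begin{theorem}[\cite{GRS24}]\label{thm:baby}
For every fixed $r\geq1$, it is $W[1]$-hard, parameterized by the number of variables, to distinguish satisfiable {\sc 2-CSP} instances from those that are not $r$-list satisfiable.
\end{theorem}

By intersecting constraints on the same two variables, we may assume that the number $k$ of constraints is bounded in terms of the parameter. We may also assume that every constraint allows some pair. Both of our reductions place $k$ sinks and start with the same vertices. For each constraint $R$ there is a source $s_R$ of supply $1$, called its {\em selector}. It is adjacent to one {\em candidate} vertex for each pair that $R$ allows. A candidate thus gives a value to each of the two variables of $R$.

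The first reduction checks the consistency of the chosen candidates with a partition system in the style of Feige~\cite{Fei98}. As in the reduction of Guha and Khuller for facility location~\cite{GK99}, an element that is not covered is three times as far from the chosen vertices as one that is.

\begin{proof}[of Theorem~\ref{thm:hard}]
For a power of two $q\geq2$ and a positive integer $L$, let $\beta=(1-1/q)^q$ and $B=\lfloor2(1-\beta)L\rfloor+2$. Note that $B\geq L$. As $q$ and $L$ grow, $3L/(L+B+1)$ tends to $3/(3-2/\eu)=3\eu/(3\eu-2)$. Fix them so that this quotient exceeds $\lambda$. We reduce from the problem of Theorem~\ref{thm:baby} with $r=q-1$.

Let $\Omega$ be a family of $M>6kL$ functions from $\Sigma$ to $\{1,\ldots,q\}$, counted with multiplicity, such that the values of a random member at any $q$ distinct points are independent and uniform. For a family of polynomial size, take the polynomials of degree less than $q$ over a large enough field of characteristic two, and compose them with a balanced map onto $\{1,\ldots,q\}$.

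A {\em test} consists of a variable $v$ and a sequence $R_1,\ldots,R_q$ of distinct constraints that involve $v$. All edges have capacity $1$, and the network is completed as follows.
\begin{itemize}
\item The edges between selectors and candidates have transit time $2L$.
\item Each test has a source of supply $MB$. It is joined by edges of transit time $1$ to $M$ new vertices, called the {\em elements} of the test, one for each $\omega\in\Omega$.
\item In the test $(v;R_1,\ldots,R_q)$, a candidate of $R_j$ that gives $v$ the value $a$ is joined to every element $\omega$ with $\omega(a)=j$, by an edge of transit time $L$.
\end{itemize}
The network has polynomial size, and $|S|\leq k+2k^{q}$.

Suppose that the instance is satisfiable, and put the sinks on the candidates of a satisfying assignment. Every element is adjacent to exactly one sink. So each test can send $B$ units through each of its elements, and finishes by time $L+B+1$. The selectors finish by time $2L+1\leq L+B+1$. Thus $\OPT\leq L+B+1$.

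Suppose now that the instance is not $(q-1)$-list satisfiable, and that $\theta(X)\leq3L$ for some set $X$ of at most $k$ positions. Every selector has a sink at distance less than $3L$. The open balls of radius $3L$ around the selectors contain no elements and no test sources, and they are pairwise disjoint. So each ball contains exactly one sink, and there are no other sinks. Let $z_R$ be the sink in the ball of $s_R$ if that sink is a candidate, and an arbitrary candidate of $R$ otherwise.

Give each variable the list of the values that it receives from the $z_R$. Every constraint allows a pair from its two lists, so some list has at least $q$ values. Hence there is a test $(v;R_1,\ldots,R_q)$ in which $z_{R_1},\ldots,z_{R_q}$ give $v$ pairwise distinct values. By the choice of $\Omega$, exactly $(1-\beta)M$ of its elements are adjacent to some $z_R$.

Let $s$ be the source of this test, and consider the paths of length less than $3L$ in a flow from $s$ to $X$. Those that end inside an edge have total value at most $2k$. Every other such path begins with $s$, an element and a candidate. It must stop there, since reaching a selector or another candidate takes at least $2L$ more. These paths have length $L+1$ and total value at most $(1-\beta)M$. Therefore
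\[ o^{3L}_{\{s\}}(X)\leq2L(1-\beta)M+6kL<M\bigl(2(1-\beta)L+1\bigr)\leq MB, \]
which contradicts Theorem~\ref{thm:crit}. So $\OPT>3L>\lambda(L+B+1)$, and a $\lambda$-approximation algorithm distinguishes the two cases.
\qed
\end{proof}

\begin{remark}
Theorem~\ref{thm:alg} does not extend to directed networks unless $\mathrm{FPT}=W[1]$. In the construction above, direct the edges from test sources to elements, and from elements and selectors to candidates. Set all transit times to $1$, and let $B$ be a large constant. A satisfiable instance is evacuated by time $B+2$. In the other case, each selector still needs a sink of its own, and some test source can be emptied at rate at most $(1-\beta)M$, which takes time at least $B/(1-\beta)$. So every constant ratio below $\eu/(\eu-1)>3/2$ is $W[1]$-hard in $|S|$ on directed networks.
\end{remark}

\begin{proof}[of Theorem~\ref{thm:disc}, hardness]
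We use Theorem~\ref{thm:baby} with $r=1$ and $\Sigma=\{1,\ldots,b\}$. All transit times are $1$, so all positions are vertices. The edges at the selectors have capacity $1$. For every variable $v$ and every ordered pair $(R,R')$ of distinct constraints that involve $v$, add a source of supply $b+1$. Join it to each candidate of $R$ by an edge of capacity $a$, and to each candidate of $R'$ by an edge of capacity $b+1-a$, where $a$ is the value that the candidate gives to $v$.

Evacuation by discrete time $1$ is possible exactly when every source that is not a sink is joined to the sinks by edges of total capacity at least its supply. This requires exactly one sink in the closed neighbourhood of each selector, and a sink on a selector can be moved to one of its candidates without harm. If the candidates chosen for $R$ and $R'$ give $v$ the values $a$ and $a'$, then the source of $(v,R,R')$ requires $a+(b+1-a')\geq b+1$, that is, $a\geq a'$. Both orders of the pair occur, so all these conditions hold exactly when the chosen candidates agree.

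The discrete-time optimum is therefore at most $1$ if the instance is satisfiable, and at least $2$ otherwise. Any ratio below $2$ distinguishes these cases.
\qed
\end{proof}

\section{Conclusion}

We have shown that a small number of sources makes $k$-{\sc Sink Location} on undirected networks easier to approximate, but not arbitrarily so. Unless $\mathrm{FPT}=W[1]$, the threshold for FPT approximation in $|S|$ is $2$ in discrete time, and lies between $3\eu/(3\eu-2)$ and $3/2$ in continuous time. The discrete value comes from instances with a small optimum: if the discrete optimum is $m$, then Theorem~\ref{thm:alg} gives a solution of value at most $(3/2+\varepsilon)(m+1)$.

We leave two questions. The first is the exact threshold in continuous time. Both of our bounds have the form $3/(3-2\beta)$, where $\beta=1/2$ is the loss in the exchange argument and $\beta=1/\eu$ is the loss in the coverage gadget. The usual way from $1/2$ to $1/\eu$ averages over the order in which the classes are picked, whereas we need one order that serves all sets $A$ at once. The second question is whether Ramsey's theorem can be avoided, and in particular whether ratio $3/2+\varepsilon$ can be reached in time $2^{\mathrm{poly}(|S|,1/\varepsilon)}\cdot n^{O(1)}$.

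\end{document}
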